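# Sharp Statistical Matching via Schrödinger Bridge when Covariates Are Sampled at Random

Claude

*Autonomous unpublished manuscript*

## Abstract

Statistical matching must infer the dependence between variables $Y$ and $Z$ that are recorded in separate files. We study it when the files share, besides any deliberately chosen covariates, one random sample from a larger pool, each covariate being recorded independently with a known probability $p$. All variables are finite-valued, and nothing else is assumed about the population. We show that the two files approximately determine the $(Y,Z)$-marginal of a relaxed Schrödinger bridge built on the whole pool, including the unrecorded covariates. Varying the cost gives a set of joint laws that covers the truth with any prescribed probability below one. The set is sharp for every population in the following sense. With high probability and up to a prescribed error, it lies inside the set reported by any rule that uses a lower sampling rate, tolerates small perturbations of the files, and has a sufficiently small failure probability. It also yields an imputation that, with high probability, does no worse than conditional independence and carries a certificate of its gain, without any linked record. These are identification results: the constants do not depend on the number of covariates, but they are very large.

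## 1 Introduction

In statistical matching, one file records $(X,Y)$ and another records $(X,Z)$. The files determine the conditional marginals given $X$ and leave their coupling free. Analysts therefore impose the conditional independence assumption (CIA), or report all couplings (Kadane, 2001; D'Orazio et al., 2006).

Koo, Lim and Sohn (2026) select a coupling with a Schrödinger bridge. Their bridge improves on the CIA when the cost favors the true law, a condition that the files cannot check. It recovers a Gaussian population at a regularization level that depends on the unknown conditional covariance. They tune this level on linked records, and leave non-Gaussian recovery and assumption-free tuning open. Behind both problems lies one question: how much dependence can be justified from the two files alone?

Their Gaussian theorem suggests where the information could come from. Suppose $Y=\sum_i a_iW_i$ and $Z=\sum_i b_iW_i$ for independent standard normal $W_i$, and the files share $W_S=(W_i)_{i\in S}$. The sign condition for their alignment cost says that $\sum_{i\in S}a_ib_i$ and $\sum_{i\notin S}a_ib_i$ have the same sign. In other words, the recorded covariates should be representative of the others.

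We take representativeness literally and let $S$ be random, following Altonji et al. (2005, 2011). We then determine what the files reveal for an arbitrary finite-valued population. The covariates may have any dependence, a few of them may dominate, and the outcomes need not be smooth or conditionally independent. In this generality the answer is a set, and it depends on both the population and the realized sample.

**Contributions.** First, we show that a single draw of $S$ is enough to evaluate a nonlinear bridge iteration that runs on the whole pool (Theorem 3.1). Second, we construct a valid set that is, for every population, as small as that of any robust and sufficiently reliable rule at a lower rate (Theorem 3.2). The comparison also holds at equal rates, apart from a bounded number of exceptions (Corollary 3.3). Third, we obtain an imputation with a certified gain over the CIA, optimal in the same sense (Corollary 3.4). Finally, for Lipschitz index models with many small contributions, we show that any fixed positive rate gives nearly the same set as recording every covariate (Theorem 3.5).

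## 2 Schrödinger Bridge for Sampled Covariates

### 2.1 Covariate sampling and valid rules

All variables take finitely many values. Let $X$ denote the deliberately chosen covariates and $W=(W_1,\dots,W_N)$ the pool. We work within one stratum $X=x$ and suppress $x$. A *population* is then any law $P$ of $(W,Y,Z)$, and the target is $P_{YZ}$.

Put $\ell=|\mathcal Y||\mathcal Z|$. Our constants and rules depend only on $\mathcal Y$, $\mathcal Z$ and the parameters named in each statement. They never depend on $N$, the alphabets of the $W_i$, the stratum, or $P$.

A *$p$-sample* is a random subset of $[N]$ that contains each index independently with probability $p$. The population is fixed first, and then one $p$-sample $S$ is drawn. For $t<p$, let $R\subseteq S$ be the $t$-sample obtained by keeping each element of $S$ with probability $t/p$.

The *files on $A\subseteq[N]$* are the two laws $P_{W_A,Y}$ and $P_{W_A,Z}$. A pair of laws is *$\delta$-accurate* if each is within total variation (TV) distance $\delta$ of the corresponding file. Large empirical files are the main example. A *rule* takes the sampled set and such a pair as input.

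**Definition.** A set-valued rule is *$(\delta,\alpha)$-valid at rate $p$* if, for every population, with probability at least $1-\alpha$ over the $p$-sample, its output contains $P_{YZ}$ for every $\delta$-accurate input.

For a set $\mathcal I$ of laws, $\mathcal I^\varepsilon$ denotes its closed $\varepsilon$-neighborhood in TV. Write
$$f_y=P(Y=y\mid W),\qquad g_z=P(Z=z\mid W).$$
A kernel $q(y,z\mid w)$ defines a population with covariate law $P_W$. Let $\mathcal F_W$ be the set of $(Y,Z)$-marginals of the kernels with marginals $f$ and $g$. This is the classical identified set when the whole pool is recorded.

### 2.2 A bridge over all covariates

Let $\Pi_A$ be conditional expectation given $W_A$, acting on $L^2(P_W)$ with inner product $\langle\cdot,\cdot\rangle$. An *averaging operator* is $T=\mathbb E\,\Pi_M$ for some random set $M$. It satisfies $0\preceq T\preceq I$ and does not increase the sup norm.

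For a kernel $q$, define its residual and its discrepancy by
$$r=(f-q_Y,\ g-q_Z),\qquad \mathcal E_T(q)=\langle r,Tr\rangle=\mathbb E\|\Pi_M r\|^2,$$
where inner products are summed over coordinates. Thus $\mathcal E_T(q)$ measures how far the files of $q$ on $M$ are from those of $P$.

Given a cost $c:\mathcal Y\times\mathcal Z\to[0,1]$ and $\lambda>0$, start from potentials $a^0=b^0=0$ and iterate
$$q^n(y,z\mid w)\propto e^{a^n_y(w)+b^n_z(w)-c(y,z)/\lambda},\qquad (a^{n+1},b^{n+1})=(a^n,b^n)+Tr^n, \tag{1}$$
where $r^n$ is the residual of $q^n$. Let $\bar q=k^{-1}\sum_{n<k}q^n$, and write $\bar Q_c(T)$ for the corresponding population.

**Proposition 2.1.** *Let $D=1/\lambda+\log\ell$. For every kernel $\pi$ with marginals $f$ and $g$,*
$$\mathcal E_T(\bar q)\le \frac{2D}{k},\qquad \mathbb E_{P_W}\mathrm{KL}(\bar q\|q^0)\le \mathbb E_{P_W}\mathrm{KL}(\pi\|q^0)+\frac Dk .$$
*In particular, $\mathbb E_{\bar q}\,c\le \mathbb E_\pi c+\lambda(\log\ell+D/k)$.*

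For $T=I$, the iteration solves the local bridge problem of Koo et al. on the whole pool as $k\to\infty$. For general $T$, it enforces the marginal constraints only as far as the random set $M$ can detect them.

#### 2.2.1 Structural comparison to existing approaches

Classical bounds (Kadane, 2001; Ridder and Moffitt, 2007) are sharp when the population may be chosen after $S$. Sampling excludes that order of choice. Identification can also come from a latent linear model (Sturma et al., 2023), which we do not assume.

The closest work concerns omitted variables. Altonji et al. (2011) combine covariate sampling with a factor model to bound a causal effect. Diegert et al. (2025) use covariate sampling to compare sensitivity parameters in linear regression. Loh and Vansteelandt (2021) propose, as a heuristic, to extrapolate an estimate in the number of covariates. For arbitrary populations that curve can jump (Section 4). We instead keep the size of the matching sets fixed and extrapolate in their overlap.

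### 2.3 A matching framework to evaluate the bridge

The analyst cannot run (1), since its potentials depend on unrecorded covariates. We therefore express its output through repeated CIA matches.

A *tree* is a finite rooted tree with at least one edge, in which every vertex $v$ has a mark $\phi_v\in\{1,f_y,g_z:y\in\mathcal Y,z\in\mathcal Z\}$. Each edge is named by its lower endpoint. Given a set $M_v$ on each edge, define
$$F_v=\phi_v\prod_{v'\text{ child of }v}\Pi_{M_{v'}}F_{v'},\qquad \Phi(M)=\langle F_{\rm root},1\rangle .$$
The *tree statistic* $\theta(T)$ is the same expression with every projection replaced by $T$.

**Proposition 2.2.** *Fix $c,\lambda,k$ and $\varepsilon>0$. Each entry of the $(Y,Z)$-marginal of $\bar Q_c(T)$ is within $\varepsilon$ of a finite linear combination of tree statistics. The trees and coefficients do not depend on $P$ or $T$.*

When all $M_v\subseteq S$, the files determine $\Phi(M)$. Draw a record for the root, and for each child draw a record that agrees with its parent on $M_v$. Take each record from a file that contains the outcome named by its mark. Then $\Phi(M)$ is the probability that all marked records show their marked outcomes.

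The statistic $\theta(T)$ calls for independent sets $M_v$, and their union does not fit inside $S$. Strongly overlapping sets do fit. The mean of $\Phi$ is a bounded analytic function of the overlap along each edge, so it can be continued from nearly complete overlap to independence. The remaining difficulty is that this identity holds only on average over $S$, while the analyst sees one draw.

## 3 Theoretical properties

### 3.1 One draw of the covariates suffices

**Theorem 3.1.** *Fix $0<t<p<1$, $\varepsilon>0$, and a finite list of trees with vector of statistics $\theta$. There is $\delta>0$ such that, for every $\alpha>0$, there are integers $L,m$ and a rule $\hat\theta$ with the following property. For every population there are a non-random set $J$ with $|J|\le m$, and averaging operators $T_1,\dots,T_L$ determined by $S\cap J$, such that:*

*(i) $T_n\succeq\mathbb E[\Pi_R\mid T_n]\succeq\mathbb E\,\Pi_{R\setminus J}$ for every $n$.*

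*(ii) With probability at least $1-\alpha$, every $\delta$-accurate input on $S$ gives*
$$\Big|\hat\theta-\frac1L\sum_{n=1}^L\theta(T_n)\Big|\le\varepsilon .$$

Here $|\cdot|$ is the sum of absolute entries. The set $J$ contains the covariates whose individual presence matters. The rule does not know $J$. It conditions on influential covariates that happen to be recorded and extrapolates over the rest.

### 3.2 The sharp identified set

Apply Theorem 3.1 to the bridges for a finite net of costs. Our set $\hat{\mathcal I}$ is a small neighborhood of the convex hull of their estimated $(Y,Z)$-marginals. The following is our main result.

**Theorem 3.2.** *Fix $0<t<p<1$ and $\varepsilon,\delta_0\in(0,1)$. There is $\delta>0$ such that, for every $\alpha>0$, there are $\alpha_0>0$ and a rule $\hat{\mathcal I}$ with closed convex values satisfying the following.*

*(a) Validity. The rule $\hat{\mathcal I}$ is $(\delta,\alpha)$-valid at rate $p$.*

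*(b) Sharpness. Let $P$ be any population, and let $\mathcal I'$ be any rule that is $(\delta_0,\alpha_0)$-valid at rate $t$. When both rules receive the exact files of $P$,*
$$\Pr\big(\hat{\mathcal I}(S)\subseteq\mathcal I'(R)^{\varepsilon}\big)\ge1-\alpha-\varepsilon .$$
*This holds even if $\mathcal I'$ knows $P_W$ and is valid only among populations with that covariate law.*

Part (b) is a statement about each population, rather than about a worst case. Its proof builds a list of alternative populations before $S$ is drawn, and the length of the list does not depend on $N$. With high probability, every point of $\hat{\mathcal I}$ is close to the $(Y,Z)$-law of an alternative whose files on $R$ nearly equal the true ones.

Validity needs only an upper bound on the rate. Suppose covariates are recorded independently with unknown probabilities $p_i\le p$. Then $S$ is a $p$-sample of a random subpool, and (a) applies conditionally on that subpool.

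The gap between $t$ and $p$ matters at few rates.

**Corollary 3.3.** *Fix rates $0<p_1<\dots<p_H<1$ with nested samples, and $\varepsilon,\delta_0,\alpha\in(0,1)$. There are $\delta,\alpha_0>0$ and rules $\hat{\mathcal I}_j$, each $(\delta,\alpha)$-valid at rate $p_j$, with the following property. Take any population and any rules $\mathcal I'_j$ that are $(\delta_0,\alpha_0)$-valid at rate $p_j$. On exact files, with probability at least $1-\varepsilon$, we have $\hat{\mathcal I}_j\subseteq(\mathcal I'_j)^\varepsilon$ for all but $C(\varepsilon,\ell)$ indices $j$. The constant $C(\varepsilon,\ell)$ does not depend on $H$.*

### 3.3 A certificate for informative improvement

Let $\rho=P_Y\otimes P_Z$ be the CIA law in the stratum. The gain of a coupling $Q$ is
$$\Delta(Q)=\mathrm{KL}(P_{YZ}\|\rho)-\mathrm{KL}(P_{YZ}\|Q).$$
Its average over strata is the quantity $\Delta_Z$ of Koo et al.

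Given exact files, let $\hat Q$ minimize $\mathrm{KL}(Q\|\rho)$ among the couplings of $P_Y$ and $P_Z$ in $\hat{\mathcal I}$. Take $\hat Q=\rho$ if there is none. Put $\hat\Delta=\mathrm{KL}(\hat Q\|\rho)$. Let $\omega$ be the TV modulus of continuity of mutual information on $\mathcal Y\times\mathcal Z$.

**Corollary 3.4.** *In the setting of Theorem 3.2, the following hold for every population.*

*(a) With probability at least $1-\alpha$, $\ \Delta(\hat Q)\ge\hat\Delta\ge0$.*

*(b) Suppose another rule reports a law $Q'$ and a number $\Delta'$, and that its claim $\Delta(Q')\ge\Delta'$ is $(\delta_0,\alpha_0)$-valid at rate $t$. Then $\Delta'\le\hat\Delta+\omega(\varepsilon)$ with probability at least $1-\alpha-\varepsilon$.*

Neither a cost nor a regularization level has to be tuned to the population.

### 3.4 Analysis of full joint recovery

Call $V=\sum_i\gamma_i(W_i)\in\mathbb R^d$ a *$\tau$-diffuse index* if $\sum_i\sup\|\gamma_i\|^2\le1$ and $\max_i\sup\|\gamma_i\|\le\tau$. The analyst does not know the functions $\gamma_i$.

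**Theorem 3.5.** *Fix also $d$ and $\Lambda$. Then $\delta$ and the rule in Theorem 3.2 can be chosen, together with some $\tau>0$, so that the following holds for every population and every $\tau$-diffuse index $V\in\mathbb R^d$. With probability at least $1-\alpha$, for every $\delta$-accurate input:*

*(a) If $(f,g)=\varphi(V)$ for a $\Lambda$-Lipschitz map $\varphi$ from $\mathbb R^d$ to pairs of probability vectors, then $\mathcal F_W\subseteq\hat{\mathcal I}\subseteq\mathcal F_W^\varepsilon$.*

*(b) If $\tilde Y$ is drawn from $\varphi(V)$ for a $\Lambda$-Lipschitz map $\varphi$ from $\mathbb R^d$ to laws on $\mathcal Y$, then every element of $\hat{\mathcal I}$ is within TV distance $2P(\tilde Y\ne Y)+\varepsilon$ of $P_{YZ}$.*

Both parts allow any dependence among the covariates. Part (b) assumes nothing about $Z$. It gives approximate joint recovery whenever a diffuse index predicts $Y$ well through a Lipschitz link.

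## 4 Examples

In the first three examples, the $W_i$ are independent uniform signs.

**Majority.** Let $Y=Z=\operatorname{sign}\sum_iW_i$, with $N$ odd and $N\to\infty$. For $P(Y=Z)$, the CIA given $W_S$ returns $\frac12+\frac1\pi\arcsin p$, and the classical interval is $[\frac2\pi\arcsin\sqrt p,\,1]$. At $p=0.01$ these are $0.503$ and $[0.064,1]$. Theorem 3.5(b), with a steep ramp as $\varphi$, confines the answer to any prescribed neighborhood of $1$.

**Parity.** Let $Y=\prod_iW_i$. The populations $Z=Y$ and $Z=-Y$ have the same files unless $S=[N]$. A valid rule must usually retain both, although $\mathcal F_W$ is a single point.

**One dominant covariate.** Let $Y=W_1$ and $Z=\pm W_1$. The files determine the sign exactly when $1\in S$. Hence the answer must depend on the realized sample, as it does in Theorem 3.1.

**A threshold.** Let the $W_i$ be Shamir (1979) shares of a pair $(Y,Z)$ of bits with uniform marginals, with reconstruction threshold $\lceil t_0N\rceil$. Matching on fewer shares returns independence, and matching on that many returns the truth. No extrapolation in the number of covariates can anticipate this jump.

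Theorem 3.2 treats all four cases with one rule.

## 5 Conclusion

When shared covariates are sampled at random, the two files carry information about the covariates that were left out. Relaxed Schrödinger bridges over the whole pool extract all of it that concerns the $(Y,Z)$-law in a stratum, in the sense of Theorem 3.2.

**Broader impacts and limitations.** Random sampling of covariates can be enforced by design. Otherwise it is a substantive assumption, and understating $p$ can invalidate the set. The constants come from iterated approximation arguments, and the rule uses exhaustive search, so we claim no practical sample size or running time. Sharpness is not claimed against rules that need infinitely precise files, or against rules with failure probability above $\alpha_0$. Efficient versions for structured populations remain open.

# Appendix

## A Proofs

### A.1 Proposition 2.1

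Iteration (1) is a smoothed form of iterative scaling (Darroch and Ratcliff, 1972), and we use the usual entropy potential.

Fix $w$ and put $s(y,z)=(Tr^n)_y+(Tr^n)_z$. Hoeffding's lemma gives
$$\mathrm{KL}(\pi\|q^{n+1})-\mathrm{KL}(\pi\|q^n)=-\mathbb E_\pi s+\log\mathbb E_{q^n}e^s\le-(\mathbb E_\pi-\mathbb E_{q^n})s+\tfrac18\operatorname{osc}(s)^2 .$$
The squared oscillation is at most four times the sum of the squared coordinates of $Tr^n$. Integrating over $w$ and using $T^2\preceq T$ bounds the right side by $-\frac12\mathcal E_T(q^n)$. Since $q^0\ge e^{-D}$, we obtain
$$\sum_{n<k}\mathcal E_T(q^n)\le2D .$$
Convexity of $\mathcal E_T$ gives the first claim.

The exponential form of $q^n$ gives, for each $w$,
$$\mathrm{KL}(q^n\|q^0)=\mathrm{KL}(\pi\|q^0)-\mathrm{KL}(\pi\|q^n)-(\mathbb E_\pi-\mathbb E_{q^n})(a^n_y+b^n_z).$$
The last term, including its sign, integrates to $-\sum_{j<n}\langle r^j,Tr^n\rangle$. Moreover,
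$$-\sum_{j<n<k}\langle r^j,Tr^n\rangle=\tfrac12\sum_{n<k}\mathcal E_T(q^n)-\tfrac12\Big\langle\sum_{n<k} r^n,\,T\sum_{n<k} r^n\Big\rangle\le D .$$
Averaging over $n$ and using convexity gives the second claim. The third follows because $\lambda\,\mathrm{KL}(q\|q^0)$ equals $\mathbb E_qc$ minus $\lambda$ times the entropy of $q$, plus a constant. ∎

### A.2 Proposition 2.2

Tree expansions of this kind are standard for message passing (Bayati et al., 2015) and color refinement (Grebík and Rocha, 2022).

Consider the functions $F_{\rm root}$, computed with $T$, of trees whose root has mark $1$. Let $\mathcal A$ be the closure of their linear span under convergence uniform in $(P,T,w)$. Each member of $\mathcal A$ is uniformly bounded, and $\mathcal A$ contains $1$, $Tf_y$ and $Tg_z$.

Merging two roots shows that $\mathcal A$ is closed under products. Adding a new root shows that it is closed under $T$. By the Weierstrass theorem, it contains every continuous function of finitely many of its members. Induction in (1) now places all coordinates of $a^n$, $b^n$ and $q^n$ in $\mathcal A$. Average over $n$ and integrate over $w$. ∎

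### A.3 Theorem 3.1

Let $\kappa$ be the largest number of edges of a tree in the list, and put
$$\eta=\varepsilon/6,\qquad \bar p=(t+p)/2,\qquad \sigma=(\bar p-t)/(2\kappa).$$
Until Step 5, constants depend only on $t,p,\varepsilon$ and the list.

Projections are self-adjoint, so a tree can be evaluated toward any edge $v$:
$$\Phi(M)=\langle F^v,\Pi_{M_v}F_v\rangle. \tag{2}$$
Here $F_v$ depends only on the sets strictly below $v$. The function $F^v$ is computed by the same recursion on the rest of the tree, rooted at the parent of $v$. We call these the two *messages* at $v$. Both take values in $[0,1]$.

**Step 1: extrapolation in the overlap.** Fix a tree and numbers $s_v\in[0,1]$. Give the root a $t$-sample. Define $R_v$ down the tree as follows: independently for each $i$, copy the parent's membership of $i$ with probability $s_v$, and otherwise redraw it from $\mathrm{Bernoulli}(t)$.

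Independently for each edge, draw $u_v$ uniformly from $[0,\sigma]$, and then a $u_v$-sample $E_v$. Put $M_v=R_v\cup E_v$. For $U\subseteq J\subseteq[N]$, define
$$M_v^{J,U}=U\cup(M_v\setminus J),\qquad T_{J,U}=\mathbb E\,\Pi_{M_v^{J,U}} .$$
The operator $T_{J,U}$ does not depend on $v$, $s$ or the tree.

**Lemma A.1.** *For each tree and each $\zeta>0$, there is a finitely supported signed measure $\mu$ on vectors $s$ with all $s_v\in[1-\sigma,1]$ such that, for all $P,J,U$,*
$$\Big|\int\mathbb E_s\Phi(M^{J,U})\,d\mu(s)-\theta(T_{J,U})\Big|\le\zeta .$$

*Proof.* At $s=0$ the sets are independent, so $\mathbb E_0\Phi(M^{J,U})=\theta(T_{J,U})$.

Fix all coordinates of $s$ except $s_v$, and let $v'$ be the parent of $v$. Given $(R_{v'},R_v)$, the two arguments of the inner product in (2) are independent. Their conditional means have the form $a(R_{v'})$ and $b(R_v)$. They have norm at most one and do not depend on $s_v$.

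Expand $a$ and $b$ in the orthonormal product basis of the $t$-biased cube, with coefficients $\hat a_A,\hat b_A\in L^2(P_W)$. Then
$$\mathbb E_s\Phi=\sum_{A\subseteq[N]}s_v^{|A|}\langle\hat a_A,\hat b_A\rangle=\sum_{n\ge0}w_ns_v^n,\qquad\sum_n|w_n|\le1,$$
where the bound follows from Parseval and Cauchy–Schwarz.

The sequences $(x^n)_{n\ge0}$ with $x\in[1-\sigma,1)$ span a dense subspace of the square-summable sequences. Indeed, a sequence orthogonal to all of them defines an analytic function on the unit disk that vanishes on an interval. So for any $\zeta'>0$, some finite combination $\sum_jc_j(x_j^n)_n$ is within $\zeta'$ of $(1,0,0,\dots)$. This combination recovers $w_0$ with error at most $\zeta'$, whatever the $w_n$.

Apply this to one edge at a time. At each stage, choose $\zeta'$ to be $\zeta/\kappa$ divided by the total absolute weight accumulated so far. The product of the resulting measures is $\mu$. ∎

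Fix such a measure for each tree in the list, with errors summing to at most $\eta$.

**Step 2: simulation inside $S$.** Fix a tree and $s$ in the support of its measure. Given $u$, the membership vectors $(\mathbf 1\{i\in M_v\})_v$ are independent over $i$, with a common law $\nu$. We have
$$\nu(\mathbf 0)\ge1-t-2\kappa\sigma=1-\bar p,\qquad \nu(\mathbf 1)\ge t(1-\kappa\sigma)\ge t/2 .$$
Hence, for some probability measure $\nu^+$,
$$\nu=(1-\bar p)\,\delta_{\mathbf 0}+(\bar p-t/2)\,\nu^++(t/2)\,\delta_{\mathbf 1}.$$

For a *state* $\xi\in\{0,1,2\}^N$, draw $u$ as before. Give index $i$ the membership vector $\mathbf 0$ if $\xi_i=0$, an independent draw from $\nu^+$ if $\xi_i=1$, and $\mathbf 1$ if $\xi_i=2$. Average $\Phi$ over these draws and integrate against $\mu$. Let $\Psi(\xi)$ be the vector of results over the list. It is bounded by a constant.

Given $S$, set $\xi_i=0$ for $i\notin S$. For $i\in S$, draw $\xi_i=0,1,2$ independently with probabilities
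$$1-\bar p/p,\qquad(\bar p-t/2)/p,\qquad\beta:=t/(2p).$$
Unconditionally, the $\xi_i$ are independent with law $(1-\bar p,\ \bar p-t/2,\ t/2)$, so the sets have the law of Step 1.

Let $\xi^K$ be $\xi$ with its coordinates in $K$ set to $2$. Let $\xi^{J,U}$ be $\xi$ with its coordinates set to $2$ on $U$ and to $0$ on $J\setminus U$. For non-random $(J,U)$, Lemma A.1 gives
$$|\psi_{J,U}-\theta(T_{J,U})|\le\eta,\qquad\text{where }\ \psi_{J,U}:=\mathbb E\,\Psi(\xi^{J,U}). \tag{3}$$

For $K\subseteq S$, the quantity
$$G(K)=\mathbb E[\Psi(\xi^K)\mid S]$$
involves only subsets of $S$. Let $\hat G(K)$ be its value when the matching procedure of Section 2.3 is run on the input laws. Conditional laws given null events are defined arbitrarily.

If two laws are within TV distance $\delta$, then their conditional laws given any variable are within $2\delta$ on average under the first law. Coupling the records from the root downward therefore shows that each $\Phi(M)$ changes by at most $(2\kappa+1)\delta$. Choose $\delta$ so that
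$$|\hat G(K)-G(K)|\le\eta\quad\text{for all }K\subseteq S\text{ and all }\delta\text{-accurate inputs}. \tag{4}$$

**Step 3: two regularity properties.**

**Lemma A.2.** *There is a sequence $\Gamma(L)\to0$ such that, for every $P$, every $\xi$, and every chain $K_0\subseteq\dots\subseteq K_L$,*
$$\frac1L\sum_{n=1}^L|\Psi(\xi^{K_n})-\Psi(\xi^{K_{n-1}})|\le\Gamma(L).$$

*Proof.* Passing from $\xi$ to $\xi^K$ replaces every $M_v$ by $M_v\cup K$. It suffices to treat $\Phi$, uniformly over fixed sets $M$.

For a sequence $h=(h_n)$ of $[0,1]$-valued functions, put $\mathsf v(h)=L^{-1}\sum_n\|h_n-h_{n-1}\|$. Clearly $\mathsf v(hh')\le\mathsf v(h)+\mathsf v(h')$.

Let $\Pi_n$ be increasing orthogonal projections, and split the indices into blocks of length $b\le L$, the last possibly shorter. In a block that follows index $n_0$,
$$\Pi_nh_n-\Pi_{n-1}h_{n-1}=\Pi_n(h_n-h_{n-1})+(\Pi_n-\Pi_{n-1})(h_{n-1}-h_{n_0})+(\Pi_n-\Pi_{n-1})h_{n_0}.$$
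The norms of the first two terms add up to at most the variation of $h$ in the block. The third terms are mutually orthogonal, and their norms sum to at most $\sqrt b$. Thus
$$\mathsf v\big((\Pi_nh_n)_n\big)\le b\,\mathsf v(h)+2/\sqrt b .$$
Letting $L\to\infty$ and then $b\to\infty$ shows that uniform convergence of $\mathsf v$ to zero is preserved by such projections. Induction from the leaves finishes the proof. ∎

For $i\notin J$, define the influence
$$I_i(J,U)=\mathbb E\big|\Psi(\xi^{J\cup\{i\},U\cup\{i\}})-\Psi(\xi^{J,U})\big| .$$

**Lemma A.3.** *There is a constant $C$ such that $\sum_{i\notin J}I_i(J,U)\le C$ for all $P,J,U$.*

*Proof.* Fix a tree and $s$, and write $M$ for $M^{J,U}$. The operator $\Delta_{iv}=\Pi_{M_v\cup\{i\}}-\Pi_{M_v}$ is an orthogonal projection, and its norm on $L^\infty$ is at most $2$. Put
$$\Sigma_i=\sum_v\big(\|\Delta_{iv}F_v\|^2+\|\Delta_{iv}F^v\|^2\big).$$
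By multilinearity, $\Phi(M\cup\{i\})-\Phi(M)$ is a sum over nonempty sets $A$ of edges. The term for $A$ has $\Delta_{iv}$ on the edges in $A$ and $\Pi_{M_v}$ on the others.

If $A=\{v\}$, the term is $\langle\Delta_{iv}F^v,\Delta_{iv}F_v\rangle$. Its absolute value is at most $\Sigma_i$.

Otherwise, choose $v,v'\in A$ at maximal distance. No edge of $A$ lies beyond either of them. Hence the term equals $\langle\Delta_{iv}h,\mathcal L\Delta_{iv'}h'\rangle$, where $h$ and $h'$ are unperturbed messages at $v$ and $v'$. The operator $\mathcal L$ is a product of projections along the connecting path and of multiplications by marks and side messages. Its norm on $L^2$ is at most $2^\kappa$. Summing over $A$,
$$|\Phi(M\cup\{i\})-\Phi(M)|\le4^\kappa\Sigma_i .$$

Each message $h$ at $v$ is determined by variables other than $(u_v,E_v)$. Condition on all those variables, and let
$$\varphi(u)=\mathbb E\big[\|\Pi_{M_v}h\|^2\mid u_v=u\big]\in[0,1].$$
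Differentiating this polynomial (Russo's formula) and using Pythagoras gives
$$\varphi'(u)=\sum_{i\notin J}\mathbb E_u\big[\|\Pi_{M_v\cup\{i\}}h\|^2-\|\Pi_{M_v\setminus\{i\}}h\|^2\big]\ge\sum_{i\notin J}\mathbb E_u\|\Delta_{iv}h\|^2 .$$
Since $u_v$ is uniform on $[0,\sigma]$, the right side has mean at most $1/\sigma$. Therefore $\sum_{i\notin J}\mathbb E\Sigma_i\le2\kappa/\sigma$. Integrate against $|\mu|$ and sum over the list. ∎

**Step 4: concentration after a few queries.** A *query procedure* adaptively reveals whether chosen indices belong to $S$. It returns the queried set $J$ and $U=S\cap J$. Given its answers, the pairs $(\mathbf 1\{i\in S\},\xi_i)$ for $i\notin J$ keep their original law. Also $\xi^U=\xi^{J,U}$.

**Lemma A.4.** *For every $\zeta>0$ there is $m(\zeta)$ such that every population admits a deterministic query procedure, with at most $m(\zeta)$ queries, for which $\mathbb E|\Psi(\xi^U)-\psi_{J,U}|\le\zeta$.*

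*Proof.* Start from $J_0=U_0=\emptyset$. At step $n$, query an index $i$ that attains $I^*_n=\max_{i\notin J_n}I_i(J_n,U_n)$. If no index remains, do nothing and put $I_n^*=0$.

Given the past answers and $\xi$, the probability that $i\in S$ is at least $p-\bar p$. Hence
$$\mathbb E|\Psi(\xi^{U_{n+1}})-\Psi(\xi^{U_n})|\ge(p-\bar p)\,\mathbb EI_n^* .$$
The sets $U_n$ increase. By Lemma A.2, for any $m$ there is a non-random $n<m$ with
$$\mathbb EI^*_n\le\Gamma(m)/(p-\bar p).$$
Stop at this step.

We now use the argument of Friedgut (1998). Condition on $(J,U)=(J_n,U_n)$, and let $h$ be one coordinate of $\xi\mapsto\Psi(\xi^{J,U})$. Write $h=\sum_Ah_A$ for its Hoeffding decomposition. Let $h^{(i)}=\sum_{A\ni i}h_A$, which is $h$ minus its average over $\xi_i$. This function is bounded by a constant, and $\|h^{(i)}\|_1\le2I_i(J,U)$.

We use hypercontractivity in the following form (O'Donnell, 2014, Chapter 10). On a product of finite probability spaces whose atoms all have mass at least $\lambda_0$, every function $F$ satisfies
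$$\sum_A\varrho^{2|A|}\|F_A\|_2^2\le\|F\|_{4/3}^2,\qquad\varrho=\lambda_0^{1/4}/\sqrt3 .$$
Apply it to each $h^{(i)}$, and split the variance of $h$ at degree $b$:
$$\operatorname{Var}h\le\frac1b\sum_i\|h^{(i)}\|_2^2+\varrho^{-2b}\sum_i\|h^{(i)}\|_{4/3}^2\le\frac{C'}b+C'\varrho^{-2b}\sqrt{I_n^*}.$$
The last step uses Lemma A.3 and the bounds $\|F\|_2^2\le\|F\|_\infty\|F\|_1$ and $\|F\|_{4/3}^2\le\|F\|_\infty^{1/2}\|F\|_1^{3/2}$.

Take expectations, choose $b$ large, and then choose $m$ large. Cauchy–Schwarz and summation over the list give the claim. ∎

**Step 5: the rule.** The procedure of Lemma A.4 depends on the unknown population. We replace it by a search for a value that further conditioning cannot move much, in the spirit of resilience (Steinhardt et al., 2018).

Choose $L$ with $\Gamma(L)\le\eta$. For $n=1,\dots,L$, define
$$m_0=0,\qquad\zeta_n=\alpha\eta\,\beta^{m_{n-1}}/L,\qquad m_n=m_{n-1}+m(\zeta_n).$$
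Set $K_0=\emptyset$. Let $K_n$ maximize $|\hat G(K)-\hat G(K_{n-1})|$ over all $K$ with $K_{n-1}\subseteq K\subseteq S$ and $|K|\le m_n$. Break ties lexicographically, and call the maximum $d_n$. The rule outputs
$$\hat\theta=\frac1L\sum_{n=1}^L\hat G(K_{n-1}).$$
By Lemma A.2 and (4), $L^{-1}\sum_nd_n\le3\eta$.

For the analysis, let $(J^{(n)},U^{(n)})$ be the output of Lemma A.4 at accuracy $\zeta_n$. Write $\psi_n=\psi_{J^{(n)},U^{(n)}}$ and $T_n=T_{J^{(n)},U^{(n)}}$. By Markov's inequality, with probability at least $1-\alpha$,
$$\mathbb E\big[\,|\Psi(\xi^{U^{(n)}})-\psi_n|\ \big|\ S\big]\le\eta\,\beta^{m_{n-1}}\quad\text{for all }n. \tag{5}$$
This event does not depend on the input.

Given $S$, the event that $\xi\equiv2$ on a set $K\subseteq S$ has probability $\beta^{|K|}$. Conditioning on it turns the mean of $\Psi(\xi^{U^{(n)}})$ into $G(K\cup U^{(n)})$. So (5) implies
$$|G(K\cup U^{(n)})-\psi_n|\le\eta\quad\text{for all }K\subseteq S\text{ with }|K|\le m_{n-1}.$$

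The set $K_{n-1}\cup U^{(n)}$ is a candidate in the definition of $K_n$. Together with (3) and (4), this gives
$$|\hat G(K_{n-1})-\theta(T_n)|\le d_n+3\eta .$$
Averaging over $n$ proves (ii).

Finally, let $J$ contain every index that any of the $L$ procedures could query. It is non-random, has size at most $m=\sum_n2^{m(\zeta_n)}$, and $S\cap J$ determines every $T_n$.

Given $(J^{(n)},U^{(n)})$, we have $R\cap J^{(n)}\subseteq U^{(n)}$, and the rest of $R$ is a $t$-sample of the unqueried indices. Each $M_v$ contains a $t$-sample, so
$$\mathbb E[\Pi_R\mid J^{(n)},U^{(n)}]\preceq T_n .$$
Conditioning on $T_n$ gives the first inequality in (i). The second holds because $\Pi_R\succeq\Pi_{R\setminus J}$ and $R\setminus J$ is independent of $T_n$. ∎

### A.4 Theorem 3.2

**Construction.** Put $\eta=\varepsilon/8$, and let $\mathcal C$ be a finite $\eta$-net of $[0,1]^{\mathcal Y\times\mathcal Z}$ in the sup norm. Set $\lambda=k^{-1/2}$, and take any $k$ large enough that
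$$\lambda(\log\ell+D/k)\le\eta,\qquad|\mathcal C|\sqrt{\ell D/k}\le\varepsilon\delta_0/2 .$$

Apply Theorem 3.1 to all the trees that Proposition 2.2 provides for $c\in\mathcal C$. Define the populations
$$Q_c=\frac1L\sum_{n=1}^L\bar Q_c(T_n),\qquad c\in\mathcal C .$$
They have covariate law $P_W$ and are determined by $S\cap J$.

Choose the accuracies in those two results small enough. We then obtain estimated tables whose entries differ from those of $(Q_c)_{YZ}$ by at most $\eta$ in total. This holds for all $c$ and all $\delta$-accurate inputs, on an event $\mathcal G$ of probability at least $1-\alpha$.

Let $\hat{\mathcal I}$ be the set of laws within distance $4\eta$ of the convex hull of these tables. Here distance is half the sum of absolute differences. Let $\mathcal H$ be the convex hull of the laws $(Q_c)_{YZ}$.

**Validity.** Take $\pi\in\mathcal F_W$ and any cost $c$ with values in $[0,1]$. Applying Proposition 2.1 to the nearest cost in $\mathcal C$ gives $\min_{Q\in\mathcal H}(\mathbb E_Q-\mathbb E_\pi)c\le3\eta$.

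Since $\mathrm{TV}(Q,\pi)=\max_c(\mathbb E_Q-\mathbb E_\pi)c$, the minimax theorem gives $\pi\in\mathcal H^{3\eta}$. Thus, on $\mathcal G$,
$$P_{YZ}\in\mathcal F_W\subseteq\hat{\mathcal I}\subseteq\mathcal H^{5\eta}. \tag{6}$$

**Sharpness.** Let $d_R(Q,P)$ be the larger of the two TV distances between the files of $Q$ and $P$ on $R$. The residual $r$ of $\bar Q_c(T_n)$ is a function of $T_n$. By Cauchy–Schwarz, Theorem 3.1(i) and Proposition 2.1,
$$\mathbb E\,d_R(\bar Q_c(T_n),P)\le\tfrac12\sqrt{\ell\,\mathbb E\langle r,\Pi_Rr\rangle}\le\tfrac12\sqrt{\ell\,\mathbb E\langle r,T_nr\rangle}\le\sqrt{\ell D/k}.$$
By convexity and Markov's inequality, with probability at least $1-\varepsilon/2$, every mixture $Q$ of the $Q_c$ satisfies $d_R(Q,P)\le\delta_0$.

Let $\mathcal M$ be a finite $\eta$-net, in TV, of the mixing weights on $\mathcal C$. As $S\cap J$ and the weights in $\mathcal M$ vary, we obtain a non-random list of at most $2^m|\mathcal M|$ populations. Put
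$$\alpha_0=\frac{\varepsilon}{2^{m+1}|\mathcal M|}.$$
With probability at least $1-\varepsilon/2$, the validity event of $\mathcal I'$ holds for every population in the list.

Suppose both events occur. The files of $P$ on $R$ are then $\delta_0$-accurate for every listed mixture that belongs to the realized $S\cap J$. Hence $\mathcal I'(R)$ contains the $(Y,Z)$-marginals of all these mixtures, and so $\mathcal H\subseteq\mathcal I'(R)^\eta$. Combining this with (6) proves (b). ∎

### A.5 Corollary 3.3

Put $\varepsilon'=\varepsilon/(2H)$ and $p_0=p_1/2$. For $j=1,\dots,H$, apply Theorem 3.2 with rates $p_{j-1}<p_j$, accuracy $\varepsilon'$, and competitor tolerance $\delta_{j-1}$. Call the resulting tolerance $\delta_j$, and decrease it if needed so that $\delta_j\le\delta_{j-1}$. Set $\delta=\delta_H$.

Choose the failure probabilities $\alpha_j\le\min(\alpha,\varepsilon')$ in reverse order. Make $\alpha_j$ at most half the competitor threshold required at stage $j+1$. Let $\alpha_0$ be at most half of every such threshold.

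Then $\hat{\mathcal I}_j\cap\mathcal I'_j$ is an admissible competitor at stage $j+1$. So, with probability at least $1-\varepsilon$,
$$\hat{\mathcal I}_{j+1}\subseteq(\hat{\mathcal I}_j\cap\mathcal I'_j)^{\varepsilon'}\quad\text{for all }j<H .$$
On this event, $\hat{\mathcal I}_{j'}\subseteq(\mathcal I'_j)^{\varepsilon/2}$ whenever $j'>j$.

For each exceptional $j$, pick a law in $\hat{\mathcal I}_j\setminus(\mathcal I'_j)^\varepsilon$. These laws are pairwise more than $\varepsilon/2$ apart. Their number is therefore bounded by a packing number of the simplex. ∎

### A.6 Corollary 3.4

If $\hat Q$ minimizes $\mathrm{KL}(\cdot\|\rho)$ over a convex set that contains $P_{YZ}$, then
$$\mathrm{KL}(P_{YZ}\|\rho)\ge\mathrm{KL}(P_{YZ}\|\hat Q)+\mathrm{KL}(\hat Q\|\rho)$$
(Csiszár, 1975). With Theorem 3.2(a), this proves (a).

No gain exceeds the mutual information of $P_{YZ}$. So in (b), the set of laws with mutual information at least $\Delta'$ is a $(\delta_0,\alpha_0)$-valid rule. On the event used to prove Theorem 3.2(b), we have $\hat Q\in\hat{\mathcal I}$ by (6), and hence this set contains a law within $\varepsilon$ of $\hat Q$. The mutual information of $\hat Q$ is $\hat\Delta$, which proves (b). ∎

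### A.7 Theorem 3.5

**Lemma A.5.** *Given $d,t,\Lambda'$ and $\zeta>0$, there is $C$ with the following property. If $\psi:\mathbb R^d\to[-1,1]$ is $\Lambda'$-Lipschitz, $V$ is $\tau$-diffuse, $J$ is non-random, and $|h|\le1$, then*
$$|\langle\psi(V),h\rangle|\le\zeta+\Lambda'|J|\tau+C\,\langle h,\mathbb E\Pi_{R\setminus J}\,h\rangle^{1/2}.$$

*Proof.* Choose a real function $\chi(v)=\int\hat\chi(\omega)e^{\mathrm i\omega\cdot v}d\omega$, with $\hat\chi$ smooth and compactly supported, such that $\int\chi=1$ and $\Lambda'\int\|v\|\,|\chi(v)|\,dv\le\zeta$. This is possible by rescaling.

Write $\gamma_i=\gamma_i(W_i)$ and $V'=\sum_{i\notin J}\gamma_i$. For fixed $W$, the inverse-probability-weighted product
$$e_R(\omega)=\prod_{i\in R\setminus J}\Big(1+\frac{e^{\mathrm i\omega\cdot\gamma_i}-1}{t}\Big)$$
has mean $e^{\mathrm i\omega\cdot V'}$. It factors as
$$e_R(\omega)=\exp\Big(\frac{\mathrm i}{t}\,\omega\cdot\sum_{i\in R\setminus J}\gamma_i\Big)\prod_{i\in R\setminus J}B(\omega\cdot\gamma_i),\qquad B(s)=\Big(1+\frac{e^{\mathrm is}-1}t\Big)e^{-\mathrm is/t}.$$

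The function $B$ is entire, with $B(s)=1+O(s^2)$. Since $\sum_i\|\gamma_i\|^2\le1$, the last product is uniformly bounded on each bounded subset of $\mathbb C^d$. Cauchy's estimates then bound its derivatives on the support of $\hat\chi$.

Consequently, the Fourier transform $\chi_R(v)=\int\hat\chi(\omega)e_R(\omega)e^{-\mathrm i\omega\cdot v}d\omega$ has $L^1$ norm at most a constant $C$. The exponential factor in $e_R$ only translates it.

Put $H_R=\operatorname{Re}\int\psi\,\chi_R$. This is a function of $W_{R\setminus J}$ bounded by $C$. Its mean over $R$ is $(\psi*\chi)(V')$, which is within $\zeta+\Lambda'|J|\tau$ of $\psi(V)$. Finally,
$$|\mathbb E\langle H_R,h\rangle|=|\mathbb E\langle H_R,\Pi_{R\setminus J}h\rangle|\le C\big(\mathbb E\|\Pi_{R\setminus J}h\|^2\big)^{1/2}.\qquad∎$$

We use the notation of A.4. For a cost $c$ with values in $[0,1]$ and any pair of marginals, linear programming duality provides optimal potentials $a_y,b_z\in[-1,1]$ with $a_y+b_z\le c(y,z)$. Choose them on a fine net of pairs of marginals, and interpolate by a Lipschitz partition of unity. The resulting potentials are feasible and $\eta$-optimal everywhere. They are $\Lambda_1$-Lipschitz, with $\Lambda_1$ depending only on $\eta$ and $\ell$.

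Put $\Lambda'=\Lambda\max(1,\Lambda_1)$ and $\zeta=\eta/(6\ell)$, and take $C$ from Lemma A.5. In A.4, enlarge $k$ so that $C\sqrt{2D/k}\le\zeta$. Once $m$ is determined, choose $\tau$ with $\Lambda'm\tau\le\zeta$.

Now combine Lemma A.5, Theorem 3.1(i) and Proposition 2.1, and use linearity. For every mixture $Q$ of the $Q_c$, every coordinate $h$ of its residual satisfies
$$|\langle\psi(V),h\rangle|\le3\zeta=\frac{\eta}{2\ell} \tag{7}$$
for all $\psi$ as in the lemma.

For (a), evaluate the interpolated potentials at $(f,g)=\varphi(V)$. Feasibility, (7) and $\eta$-optimality give
$$\mathbb E_Qc\ge\mathbb E_Q(a_Y+b_Z)\ge\mathbb E_P(a_Y+b_Z)-\eta\ge\min_{\pi\in\mathcal F_W}\mathbb E_\pi c-2\eta .$$
This holds for every $c$, so the minimax theorem gives $\mathcal H\subseteq\mathcal F_W^{2\eta}$. Now apply (6).

For (b), draw $\tilde Y$ from $\varphi(V)$, independently of $(Y,Z)$ given $W$, under both $P$ and $Q$. By (7),
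$$Q(\tilde Y\ne Y)\le P(\tilde Y\ne Y)+\eta,\qquad\mathrm{TV}(Q_{\tilde YZ},P_{\tilde YZ})\le\eta .$$
The triangle inequality gives $\mathrm{TV}(Q_{YZ},P_{YZ})\le2P(\tilde Y\ne Y)+2\eta$, and (6) completes the proof. ∎
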